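# A Short Convergence Proof for Quantized Push-Pull Economic Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shi, Sun, and Mu proposed a push-pull economic dispatch algorithm with heavy-ball momentum and finite-level quantizers. We give a short proof of its linear convergence on strongly connected digraphs, for strongly convex smooth costs with capacity limits satisfying Slater's condition. The result requires an explicit condition on the step size, momentum, and quantizer decay rate, together with sufficiently many quantization levels. A partial fraction expansion reduces the network to a scalar gradient iteration, and one induction based on monotonicity bounds that iteration. Our parameter condition admits every step size, momentum, and decay rate allowed by the original theorem. The original threshold for the number of levels, which grows linearly with the initial error, is replaced by another explicit threshold. This change is necessary: in an example with capacity limits, convergence requires a number of levels exponential in the initial error.**

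***Note to Practitioners*— When all generators are at their capacity limits, the power mismatch does not reveal how far the price is from its optimal value. The price then moves at bounded speed while the quantizer range keeps shrinking. The quantizer sizes given here allow for this phase.**

***Index Terms*— Distributed economic dispatch, gradient tracking, heavy-ball momentum, linear convergence, quantization.**

## I. Introduction

The economic dispatch problem (EDP) is to divide a demand among generators at least cost. Its dual has a single variable, the price, so generators can solve it by agreeing on a price over a communication network. On directed networks this can be done with the push-pull method [2], [3], which was applied to the dual problem in [4]. Momentum was added to push-pull in [5], and a tracker that does not accumulate communication errors was introduced in [6]. In [7], this tracker was combined with the dynamic encoder of [8]. Shi, Sun, and Mu [1] brought these ingredients together for the EDP. Their main result states that the quantizers never saturate and that the dispatch converges at the decay rate of the quantizer scale.

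The proofs in [1] and [7] follow the pattern of [2]. Several errors are measured in specially chosen norms and coupled by a matrix inequality, and the spectral radius of the matrix is then estimated. In [1], this takes a $4\times4$ determinant and a further induction to exclude saturation. That proof also uses strong convexity of the dual function [1, Lemma 3], which fails under capacity limits because the dual gradient is bounded.

The possible loss of dual strong convexity was noted in [4], whose linear rate is proved without local constraints. The linear rates for push-pull variants in [9] and [10] use a global Polyak–Łojasiewicz inequality, which this dual function also violates. The Lyapunov analysis in [11] treats another algorithm, on undirected graphs and without capacity limits, while [12] replaces the limits by penalties.

We separate the linear network from the monotone response of the generators. The tools have precedents. Splitting a linear system into an integrator and a stable part is standard in low-gain integral control [13], [14]. Related separations of optimization from consensus appear in [15] and [16], and transfer functions are used to analyze gradient tracking in [17]. Exponentially weighted gains come from the small-gain analysis in [18]. The telescoping of the push-pull tracking error, and its estimation by sums of norms of matrix powers, appear in [19]. Replacing dual strong convexity by an error bound goes back to [20].

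The contributions are as follows.

- Under Assumptions 1 and 2, the parameter condition (8), and the level condition (14), we prove unsaturation and linear convergence. The proof needs no adapted norms, matrix inequality, or determinant, and it uses no lemma of [1].
- We show that (8) contains the parameter range of [1], including every convergence rate claimed there. This comparison is the only purpose of the Appendix.
- We show that the level threshold [1, (13)] does not ensure convergence when its constant $\tau$ is independent of the initial state. This is the one part of the original statement that we change.

*Organization:* Section II states the problem. Section III recalls the algorithm and proves the theorems. Section IV gives two examples, and Section V concludes.

*Notations:* The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. A sequence $v(t)$, $t\ge0$, is identified with the formal series $v=\sum_t v(t)q^t$, and $[\,\cdot\,]_t$ denotes the coefficient of $q^t$. For a matrix series $F=\sum_kF_kq^k$, we use the submultiplicative norm $|F|_\xi=\sum_k\xi^{-k}\|F_k\|$. If $E(k+1)\ge\xi E(k)$ for all $k$ and $\|v(k)\|\le E(k)$ for $k\le t$, then

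$$\|[Fv]_t\|\le\sum_{k=0}^t\|F_k\|E(t-k)\le|F|_\xi E(t).\tag{1}$$

When $F_0=0$, the bound on $v(k)$ is needed only for $k<t$.

## II. Preliminaries

### A. Graph Theory

There are $n\ge2$ agents on a digraph. The nonnegative weight matrices $\mathcal A$ and $\mathcal B$ are positive exactly on the edges and the diagonal, with $\mathcal A\mathbf 1=\mathbf 1$ and $\mathbf 1^T\mathcal B=\mathbf 1^T$.

*Assumption 1:* The digraph is strongly connected.

By the Perron–Frobenius theorem, $1$ is an algebraically simple eigenvalue of both matrices, and their other eigenvalues have modulus less than one. There are also positive probability vectors with $\pi_A^T\mathcal A=\pi_A^T$ and $\mathcal B\pi_B=\pi_B$. Put

$$\Pi_A=\mathbf 1\pi_A^T,\qquad\Pi_B=\pi_B\mathbf 1^T,\qquad p=\pi_A^T\pi_B,$$

and write $\mathcal A_\alpha=I+\alpha(\mathcal A-I)$ and $\mathcal B_\beta=I+\beta(\mathcal B-I)$.

### B. Problem Formulation

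The EDP is

$$\min_x\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\mathbf 1^Tx=\mathbf 1^Td,\quad x_i^{\min}\le x_i\le x_i^{\max}.\tag{2}$$

Infinite limits are allowed.

*Assumption 2:* Each $f_i:\mathbb R\to\mathbb R$ is $\mu_i$-strongly convex and has a $\nu_i$-Lipschitz derivative. Some feasible point satisfies all capacity limits strictly.

Let $x^*$ be the unique solution. Put $L=1/\min_i\mu_i$ and $\nu=\max_i\nu_i$, so that $\nu L\ge1$. Let $\Delta\in(0,\infty]$ be the smallest positive value among the numbers $x_i^{\max}-x_i^*$ and $x_i^*-x_i^{\min}$.

### C. Lagrange Multiplier Method

At price $\lambda$, the response of generator $i$ and the dual gradient are

$$\phi_i(\lambda)=\min\{\max\{(f_i')^{-1}(\lambda),x_i^{\min}\},x_i^{\max}\},\qquad\nabla g(\lambda)=\sum_i(\phi_i(\lambda)-d_i).\tag{3}$$

The difference quotients of $(f_i')^{-1}$ lie in $[1/\nu,L]$. Thus $\phi_i$ is nondecreasing and $L$-Lipschitz.

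*Lemma 1:* Under Assumption 2, the zeros of $\nabla g$ form a nonempty compact interval $\Lambda=[\lambda_-,\lambda_+]$, on which $\phi_i=x_i^*$ for every $i$. Moreover,

$$\pm\nabla g(\lambda_\pm\pm u)\ge\min\{u/\nu,\Delta\},\qquad u\ge0.\tag{4}$$

*Proof:* The function $\nabla g$ is continuous and nondecreasing. By strict feasibility it takes both signs, so its zeros form a nonempty compact interval. At a zero $\lambda$, the vector $(\phi_i(\lambda))_i$ is feasible and minimizes $\sum_i(f_i(x_i)-\lambda x_i)$ within the limits. It therefore equals $x^*$.

Since $\nabla g>0$ to the right of $\lambda_+$, monotonicity gives an index $i$ with $\phi_i(\lambda)>x_i^*$ for all $\lambda>\lambda_+$. For this index, $x_i^*<x_i^{\max}$ and $(f_i')^{-1}(\lambda_+)\ge x_i^*$. Hence $\phi_i(\lambda_++u)\ge\min\{x_i^*+u/\nu,x_i^{\max}\}$. Adding $\phi_j(\lambda_++u)\ge x_j^*$ for $j\ne i$ proves (4) at $\lambda_+$. The other endpoint is symmetric. □

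## III. Algorithm Development

### A. Algorithm Design

Let $\alpha,\eta,C>0$, $\beta,\xi\in(0,1)$, and $\theta\in[0,1)$. The algorithm of [1] is

$$\begin{aligned}
r(t+1)&=r(t)+\alpha(\mathcal A-I)\hat r(t)-\eta(s(t)-s(t-1))+\theta(r(t)-r(t-1)),\\
x_i(t+1)&=\phi_i(r_i(t+1)),\\
s(t+1)&=(1-\beta)s(t)+\beta\mathcal B\hat s(t)+x(t+1)-d.
\end{aligned}\tag{5}$$

The vectors $r(0),r(-1),s(0),s(-1)$ are arbitrary. Since $x(0)$ is never used, we set $x_i(0)=\phi_i(r_i(0))$. With $h(t)=C\xi^t$ and $\hat r(-1)=0$, the decoded prices are

$$\hat r(t)=\hat r(t-1)+h(t)\,Q_{K_r}\!\left(\frac{r(t)-\hat r(t-1)}{h(t)}\right).\tag{6}$$

The same rule with $K_s$ defines $\hat s$. Here $Q_K$ rounds each coordinate to the nearest element of $\{0,\pm1,\dots,\pm K\}$, with ties toward zero.

A quantizer is *unsaturated* when all coordinates of its input lie in $[-K-\frac12,K+\frac12]$. It then agrees with $Q_\infty$. We call the trajectory with $K_r=K_s=\infty$ the *unclipped run*. Its quantization errors are at most $h(t)/2$ in each coordinate.

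### B. Optimality Proof

Lemmas 2 and 3 reduce the unclipped run to a scalar iteration, and Lemma 4 bounds that iteration. Theorems 1 and 2 then follow directly.

Define the following matrix series, none of which depends on $\eta$ or on the costs:

$$\begin{aligned}
P&=(1-\theta q+\theta q^2)I-q\mathcal A_\alpha,&Z&=(1-q)(I-q\mathcal B_\beta)^{-1},\\
V&=P^{-1}-\frac{\Pi_A}{(1-\theta)(1-q)},&W&=qP^{-1}Z-\frac{pq\,\mathbf 1\mathbf 1^T}{(1-\theta)(1-q)}.
\end{aligned}\tag{7}$$

Note that $W_0=0$. Let $\sigma$ be the largest modulus among $\theta$, the eigenvalues of $\mathcal B_\beta$ other than $1$, and the roots of $z^2-(\theta+\omega)z+\theta$, where $\omega\ne1$ ranges over the eigenvalues of $\mathcal A_\alpha$.

*Lemma 2:* Under Assumption 1, if $\sigma<\xi\le1$, then $|Z|_\xi$, $|V|_\xi$, and $|W|_\xi$ are finite.

*Proof:* In the disc $|q|<1/\sigma$, the function $Z$ is analytic, with value $\Pi_B$ at $q=1$. In the same disc, $P$ is invertible on the invariant subspace $\ker\pi_A^T$, and $P\mathbf 1=(1-q)(1-\theta q)\mathbf 1$. Thus $(1-q)P^{-1}$ is analytic there, with value $\Pi_A/(1-\theta)$ at $q=1$.

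Since $\Pi_A\Pi_B=p\mathbf 1\mathbf 1^T$, the subtractions in (7) cancel the poles at $q=1$. All three series therefore converge absolutely at $q=1/\xi$. □

Put $\gamma=\eta p/(1-\theta)$ and $N=\sqrt n+1$. Our parameter condition is

$$\sigma<\xi<1,\qquad\gamma nL\le1,\qquad\varrho:=N\eta L|W|_\xi<\varepsilon:=1-\frac{\nu(1-\xi)}{\gamma}.\tag{8}$$

*Remark 1:* If $\alpha\le1$ and $\theta$ is small, then $\sigma<1$ by continuity of the roots. Whenever $\sigma<1$ and

$$\eta L<\min\left\{\frac{1-\theta}{np},\frac1{N|W|_1}\right\},$$

condition (8) holds for all $\xi<1$ close enough to one. This step size bound does not involve $\nu$.

Fix $\lambda^*\in\Lambda$ and a solution $s^*$ of $(I-\mathcal B_\beta)s^*=x^*-d$. Such a solution exists because the range of $I-\mathcal B_\beta$ is $\mathbf 1^\perp$. Write $\tilde r=r-\lambda^*\mathbf 1$, $\tilde s=s-s^*$, and $\tilde x=x-x^*$, and set

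$$\begin{aligned}
b&=\xi^{-1}\big(n(\alpha+\beta)C+\|\tilde r(0)\|+\|\eta\tilde s(-1)-\theta\tilde r(-1)\|+\|\tilde s(0)-\tilde x(0)\|\big),\\
c&=b\left(|V|_\xi+\eta|W|_\xi+\frac{2\sqrt n}{1-\theta}+\frac{n\gamma}{1-\xi}\right).
\end{aligned}\tag{9}$$

*Lemma 3:* Let Assumptions 1 and 2 hold, and let $\sigma<\xi<1$. For the unclipped run, there is a real sequence $y$ with $|y(0)-\lambda^*|\le c$ such that

$$y(t+1)=y(t)-\gamma\mathbf 1^T\tilde x(t),\qquad\big\|r(t)-y(t)\mathbf 1+\eta[W\tilde x]_t\big\|\le c\,\xi^t.\tag{10}$$

*Proof:* In series form, the two linear equations of (5) read

$$P\tilde r=-\eta q(1-q)\tilde s+w_r,\qquad(I-q\mathcal B_\beta)\tilde s=\tilde x+w_s.$$

Here $w_r(0)=\tilde r(0)$ and $w_s(0)=\tilde s(0)-\tilde x(0)$. For $t\ge0$,

$$w_r(t+1)=\alpha(\mathcal A-I)(\hat r(t)-r(t)),\qquad w_s(t+1)=\beta\mathcal B(\hat s(t)-s(t)),$$

except that $w_r(1)$ has the additional term $\eta\tilde s(-1)-\theta\tilde r(-1)$. Thus $\|w_r(t)\|,\|w_s(t)\|\le b\xi^t$, and $\pi_A^Tw_r(t)=0$ for $t\ge2$. Solving the equations gives

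$$(1-q)\tilde s=Z(\tilde x+w_s),\qquad\tilde r=P^{-1}w_r-\eta qP^{-1}Z(\tilde x+w_s).\tag{11}$$

Substituting (7) and taking coefficients, we obtain

$$\tilde r(t)=\Big(m(t)-\gamma\sum_{k<t}\mathbf 1^T\tilde x(k)\Big)\mathbf 1+[Vw_r-\eta Ww_s]_t-\eta[W\tilde x]_t,$$

where

$$m(t)=\frac1{1-\theta}\sum_{k\le t}\pi_A^Tw_r(k)-\gamma\sum_{k<t}\mathbf 1^Tw_s(k).$$

The sequence $m(t)$ has a limit $m_\infty$. Both $|m_\infty|$ and $\xi^{-t}|m(t)-m_\infty|$ are at most $b\big(\frac2{1-\theta}+\frac{\gamma\sqrt n}{1-\xi}\big)$. Take

$$y(t)=\lambda^*+m_\infty-\gamma\sum_{k<t}\mathbf 1^T\tilde x(k),$$

and bound $[Vw_r-\eta Ww_s]_t$ by (1). □

Under (8), define the decreasing positive sequence

$$E(0)=\frac c{\varepsilon-\varrho},\qquad E(t+1)=\max\{\xi E(t),\,E(t)-\gamma\Delta\}.\tag{12}$$

The second entry can be the larger one at most $E(0)/(\gamma\Delta)$ times. Each such step multiplies $\xi^{-t}E(t)$ by at most $1/\xi$, and the other steps leave it unchanged. Hence

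$$E(0)\xi^t\le E(t)\le M\xi^t,\qquad M:=E(0)\,\xi^{-E(0)/(\gamma\Delta)}.$$

*Lemma 4:* Let Assumptions 1 and 2 and condition (8) hold. For the unclipped run, put $e(t)=r(t)-y(t)\mathbf 1$. Then, for all $t\ge0$,

$$\operatorname{dist}(y(t),\Lambda)\le E(t),\qquad\|e(t)\|\le\varepsilon E(t),\qquad\|\tilde x(t)\|\le NLE(t).\tag{13}$$

*Proof:* The first bound holds at $t=0$ because $c\le E(0)$. Suppose that it holds at time $t$ and that the third bound holds at all earlier times. By (1), (10), and $W_0=0$,

$$\|e(t)\|\le\varrho E(t)+c\,\xi^t\le\varepsilon E(t).$$

Lemma 1 and the Lipschitz property give $|\tilde x_i(t)|\le L(E(t)+|e_i(t)|)$. This proves the third bound at time $t$.

It remains to prove the first bound at time $t+1$. Abbreviate $y=y(t)$ and $E=E(t)$. Since every $r_i(t)\ge y-\varepsilon E$, monotonicity gives $\mathbf 1^T\tilde x(t)\ge\nabla g(y-\varepsilon E)$. The map $u\mapsto u-\gamma\nabla g(u-\varepsilon E)$ is nondecreasing because $\gamma nL\le1$. Using $y\le\lambda_++E$ and then (4), we find

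$$\begin{aligned}
y(t+1)&\le y-\gamma\nabla g(y-\varepsilon E)\\
&\le\lambda_++E-\gamma\nabla g(\lambda_++(1-\varepsilon)E)\\
&\le\lambda_++E-\min\{(1-\xi)E,\gamma\Delta\}=\lambda_++E(t+1).
\end{aligned}$$

The last line uses $\gamma(1-\varepsilon)/\nu=1-\xi$. Symmetrically, $y(t+1)\ge\lambda_--E(t+1)$. □

*Theorem 1:* Let Assumptions 1 and 2 and condition (8) hold. The quantizers never saturate, and (5)–(6) produces the unclipped run, if

$$\begin{aligned}
K_r+\tfrac12&\ge\max\left\{\frac{\|r(0)\|_\infty}C,\ \frac{4M}{C\xi}+\frac1{2\xi}\right\},\\
K_s+\tfrac12&\ge\max\left\{\frac{\|s(0)\|_\infty}C,\ \frac{|Z|_\xi(NLM+b)}C+\frac1{2\xi}\right\}.
\end{aligned}\tag{14}$$

*Proof:* Consider the unclipped run, and let $t\ge1$. By (10) and (13),

$$|y(t)-y(t-1)|\le\gamma\sqrt nNLE(t-1)\le2E(t-1).$$

Adding the bounds on $e(t)$ and $e(t-1)$ gives $\|r(t)-r(t-1)\|_\infty\le4M\xi^{t-1}$. By (1) and (11), we also have $\|s(t)-s(t-1)\|\le|Z|_\xi(NLM+b)\xi^t$.

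Add the previous quantization error, which is at most $h(t-1)/2$, and divide by $h(t)$. This bounds the quantizer inputs by the second entries in (14). The first entries cover $t=0$. Thus $Q_{K_r}$ and $Q_{K_s}$ agree with $Q_\infty$ along the whole unclipped run, which is therefore also the finite-level run. □

*Theorem 2:* Under Assumptions 1 and 2 and conditions (8) and (14), the iterates of (5)–(6) satisfy

$$\|x(t)-x^*\|\le NLM\,\xi^t,\qquad t\ge0.$$

*Proof:* Combine Theorem 1, the last bound in (13), and $E(t)\le M\xi^t$. □

The next statement shows that no step size or rate from [1] has been lost.

*Proposition 1:* Let Assumptions 1 and 2 hold, let $\eta$ and $\theta$ satisfy [1, (11), (12)], and let $G$ be the matrix [1, (9)], with spectral radius $\rho(G)$. Then (8) holds (a) for every $\xi\in(\rho(G),1)$, and (b) for every $\xi<1$ close enough to one.

*Proof:* See the Appendix. □

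*Remark 2:* The threshold [1, (13)] contains a constant $\tau$, chosen there so that $\|G^t\|\le\tau\hat\rho^{\,t}$ for some $\hat\rho\in(\rho(G),\xi)$. The threshold tends to infinity with $\tau$. Our results therefore prove Theorems 1 and 2 of [1] for all sufficiently large $\tau$, where the required size depends on the initial state. Example 1 shows that this dependence cannot be removed.

Without capacity limits, $\Delta=\infty$ and $M=E(0)$. In that case (14) grows linearly with the initial error, as [1, (13)] does, although the constants differ.

## IV. Examples

*Example 1 (exponentially many levels can be necessary):* Take $n=4$, $\mathcal A=\mathcal B=\frac14\mathbf 1\mathbf 1^T$, and $\alpha=\beta=\frac12$. Let $f_i(x)=x^2/2$ and $d_i=0$, with limits $[-1,1]$, so that $x^*=0$. Fix $\eta,\theta,\xi,C$, and start from $r(0)=r(-1)=R\mathbf 1$ and $s(0)=s(-1)=0$, where $R>0$.

All agents have the same state, so we treat the states as scalars. The first equation of (5) gives

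$$r(t+1)-\theta r(t)+\eta s(t)=(1-\theta)R.$$

If $x(t)\to0$, then $r(t)\to0$, and hence $s(t)\to(1-\theta)R/\eta$.

Put $u(t)=s(t)-\hat s(t-1)$. Since zero is a quantization level, $|s(t)-\hat s(t)|\le|u(t)|$, even under saturation. Also,

$$u(t+1)=\tfrac12(s(t)-\hat s(t))+x(t+1).$$

It follows by induction that $|u(t)|\le2$, and so $|\hat s(t)-\hat s(t-1)|\le\min\{4,K_sC\xi^t\}$. Let $T$ be the least nonnegative integer with $K_sC\xi^T\le1$. Summing the increments gives $|s(t)|\le2+4T+1/(1-\xi)$. Convergence therefore requires

$$4T\ge\frac{(1-\theta)R}\eta-2-\frac1{1-\xi}.$$

Since $K_sC>\xi^{1-T}$ when $T\ge1$, the level $K_s$ must grow exponentially in $R$.

For fixed $\tau$, however, [1, (13)] allows $K_s=O(R)$. The other hypotheses of [1] hold here with Euclidean norms and sufficiently small $\theta=\eta$. Indeed, in the notation of Appendix B, $\Gamma_2=29/8>3=\hat\Gamma_2$, and the bounds in [1, (11), (12)] have positive limits as $\theta\to0$. Also, $Gv<v$ for $v=(10\eta,1,10\eta,20\eta)^T$, so $\rho(G)<1$. Thus Theorem 2 of [1] fails for large $R$ if $\tau$ is independent of $R$.

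*Example 2 (large momentum):* Suppose that $\alpha\le1$ and that $\mathcal A$ has real eigenvalues, as it does for uniform neighbor weights on an undirected graph. Every eigenvalue $\omega\ne1$ of $\mathcal A_\alpha$ lies in $(-1,1)$. Hence $|\theta+\omega|<1+\theta$, and both roots of $z^2-(\theta+\omega)z+\theta$ lie in the open unit disc.

Thus $\sigma<1$ for every $\theta\in[0,1)$. By Remark 1, Theorem 2 applies to each such momentum, with small $\eta$, with $\xi$ near one, and with the levels (14). In comparison, [1, (12)] forces $\theta<1/(4n+1)$.

## V. Conclusion

Under Assumptions 1 and 2 and conditions (8) and (14), the quantized dispatch algorithm of [1] converges at rate $O(\xi^t)$. The proof writes the prices as a scalar gradient iteration plus the output of a stable filter, and monotonicity handles the capacity limits. The step sizes, momenta, and rates of [1] are all retained. Its level threshold has to be replaced, because for fixed $C$ and $\xi$ the necessary number of levels can be exponential in the initial error.

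## Appendix

### A. A Sufficient Condition for (8)

Put $R_A=\sum_{k\ge0}(\mathcal A_\alpha^k-\Pi_A)q^k$ and $R_B=\sum_{k\ge0}(\mathcal B_\beta^k-\Pi_B)q^k$, and let

$$J=(1-q)(I-q\mathcal A_\alpha)^{-1}=\Pi_A+(1-q)R_A=I+q(\mathcal A_\alpha-I)R_A.$$

Write $S_A=|qR_A|_\xi$, $S_B=|qR_B|_\xi$, and $a=|J|_\xi$. We claim that (8) holds if $\xi<1$, these three numbers are finite, and

$$\frac{\theta(N+a)}\xi+N\eta L\big(aS_B+\sqrt n\|\pi_B\|S_A\big)<\varepsilon.\tag{15}$$

Since $S_A\ge\|I-\Pi_A\|\ge1$ and $\|\pi_B\|\ge p$, inequality (15) gives $\theta+\eta npL<1$. This is $\gamma nL<1$.

Finiteness of $S_A$ and $S_B$ places the eigenvalues of $\mathcal A_\alpha$ and $\mathcal B_\beta$ other than $1$ in $|z|<\xi$. Moreover, (15) gives $\theta\le\theta a<\xi$. Hence $P=(I-q\mathcal A_\alpha)(I-\theta qJ)$ is invertible for $|q|\le1/\xi$, $q\ne1$, and so $\sigma<\xi$.

Finally, substitute $(1-q)P^{-1}=(I-\theta qJ)^{-1}J$ and $Z=\Pi_B+(1-q)R_B$ into (7). Using $J\mathbf 1=\mathbf 1$, we get

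$$(I-\theta qJ)W=q\left(JR_B+R_A\Pi_B-\frac{\theta p}{1-\theta}\mathbf 1\mathbf 1^T\right).$$

Taking norms and using $\gamma nL\le1$ yields

$$\Big(1-\frac{\theta a}\xi\Big)\varrho\le N\eta L\big(aS_B+\sqrt n\|\pi_B\|S_A\big)+\frac{N\theta}\xi<\varepsilon-\frac{\theta a}\xi\le\Big(1-\frac{\theta a}\xi\Big)\varepsilon.$$

Thus $\varrho<\varepsilon$. □

### B. Proof of Proposition 1

The conditions of [1] are stated in terms of vector norms with $\|\cdot\|\le\|\cdot\|_A\le\delta_{A2}\|\cdot\|$ and $\|\cdot\|\le\|\cdot\|_B\le\delta_{B2}\|\cdot\|$. Their induced norms satisfy $\sigma_A=\|\mathcal A_\alpha-\Pi_A\|_A<1$ and $\sigma_B=\|\mathcal B_\beta-\Pi_B\|_B<1$. The other constants that we need are

$$\kappa_1=\|I-\Pi_A\|_A,\quad\kappa_2=\|\pi_B\|_A,\quad\kappa_3=\|I-\Pi_B\|_B,\quad\kappa_4=\|\mathcal A-I\|.$$

We correct three misprints in [1]. The norm comparisons and $\kappa_3$ are read as in [7], and the undefined $\kappa_5$ in [1, (40)] is read as $\kappa_4$, in agreement with [1, (38)].

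Let $\max\{\sigma_A,\sigma_B\}<\xi\le1$. Summing geometric series gives

$$S_A\le\frac{\kappa_1\delta_{A2}}{\xi-\sigma_A},\qquad S_B\le\frac{\kappa_3\delta_{B2}}{\xi-\sigma_B},\qquad2\le a\le1+\alpha\kappa_4S_A.\tag{16}$$

For the lower bound, any eigenvalue $\omega\ne1$ of $\mathcal A_\alpha$ gives $a\ge1+|1-\omega|/(\xi-|\omega|)\ge2$.

With $Y=n\alpha\kappa_4\|\pi_B\|S_A/p$, we claim that

$$2Y\ge n+Y\ge Na\ge N+a.\tag{17}$$

The last inequality holds because $N,a\ge2$. Since $Y\ge n(a-1)\ge n$, the first holds as well, and so does the middle one when $n\ge3$, because then $n\ge N$.

If $n=2$, then $R_A$ is a scalar series times $I-\Pi_A$, whose norm is $\sqrt2\|\pi_A\|$. Hence $\alpha\kappa_4S_A=\sqrt2\|\pi_A\|(a-1)$ and $Y\ge2\sqrt2(a-1)$. It follows that $n+Y-Na\ge(\sqrt2-1)(a-2)\ge0$, which completes (17).

*Part (a).* The first bound in [1, (11)] gives $\eta p<\nu$, so $G$ is nonnegative. For $\xi>\rho(G)$, the vector $v=\sum_{k\ge0}\xi^{-k}G^k\mathbf 1$ is positive and satisfies $Gv<\xi v$. Scale it so that $v_2=1$, and put $X=\eta nL+\alpha\kappa_4v_3$. After nonnegative terms are dropped, the four rows of $Gv<\xi v$ read

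$$\begin{aligned}
\xi v_1&>X,\\
\xi-1+\eta p/\nu&>\theta v_1+\eta npLv_3+\eta v_4,\\
(\xi-\sigma_A)v_3&>\eta nL\kappa_1\kappa_2\delta_{A2},\\
(\xi-\sigma_B)v_4&>\kappa_3\delta_{B2}LX.
\end{aligned}$$

In particular, $\xi>\max\{\sigma_A,\sigma_B\}$. By (16) and (17),

$$v_3\ge\eta nL\|\pi_B\|S_A,\qquad X\ge\eta L(n+pY)\ge\eta LpNa,\qquad v_4\ge LS_BX.$$

Insert these bounds and $v_1>X/\xi$ into the second row, and divide by $\eta pL$:

$$\frac{\theta Na}\xi+n^2\eta L\|\pi_B\|S_A+N\eta LaS_B<\frac1{\nu L}\left(1-\frac{\nu(1-\xi)}{\eta p}\right)\le\varepsilon.$$

The last step uses positivity of the bracket, $\nu L\ge1$, and $\gamma\ge\eta p$. Since $Na\ge N+a$ and $n^2\ge N\sqrt n$, this proves (15).

*Part (b).* The constants defined in [1, (37), (40)] satisfy $\hat\Gamma_2\ge0$ and

$$\begin{aligned}
4\Gamma_3&=p(1-\sigma_A)(1-\sigma_B)/\nu,\\
\Gamma_2&\ge\kappa_1\kappa_2\delta_{A2}L^2\big(n^{3/2}p(1-\sigma_B)+n\alpha\kappa_3\kappa_4\delta_{B2}\big),\\
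-\hat\Gamma_3&\ge nL(1-\sigma_A)(1-\sigma_B)+\alpha\kappa_1\kappa_4\delta_{A2}\,p/\nu.
\end{aligned}$$

Dropping the square root in the last bound of [1, (11)] gives

$$\eta\big((1-\theta)\Gamma_2+\theta\hat\Gamma_2\big)<2\big((1-\theta)\Gamma_3+\theta\hat\Gamma_3\big).$$

Therefore $\eta\Gamma_2+2\theta|\hat\Gamma_3|<2\Gamma_3$. Divide by $2\Gamma_3$ and apply (16) at $\xi=1$ to obtain

$$4\theta(n+a-1)+2\eta L\big(YS_B+n^{3/2}\|\pi_B\|S_A\big)<1.$$

By (17), this implies (15) at $\xi=1$, where $\varepsilon=1$. By continuity, (15) also holds for all $\xi<1$ close enough to one. □

## References

[1] X. Shi, C. Sun, and C. Mu, "Distributed economic dispatch algorithm with quantized communication mechanism," *IEEE Trans. Autom. Sci. Eng.*, vol. 22, pp. 8618–8629, 2025.

[2] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, no. 1, pp. 1–16, 2021.

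[3] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, vol. 2, no. 3, pp. 315–320, 2018.

[4] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, vol. 68, pp. 2186–2198, 2020.

[5] R. Xin and U. A. Khan, "Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking," *IEEE Trans. Autom. Control*, vol. 65, no. 6, pp. 2627–2633, 2020.

[6] S. Pu, "A robust gradient tracking method for distributed optimization over directed networks," 2020, arXiv:2003.13980.

[7] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," *IEEE Trans. Autom. Control*, vol. 68, no. 9, pp. 5638–5645, 2023.

[8] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, vol. 56, no. 2, pp. 279–292, 2011.

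[9] Y. Liao, Z. Li, and S. Pu, "A linearly convergent robust compressed push-pull method for decentralized optimization," 2023, arXiv:2303.07091.

[10] X. Xu, X. Chen, D. Shi, and L. Shi, "Event-triggered dual gradient tracking for distributed resource allocation," 2025, arXiv:2511.13362.

[11] Y. Duan, Z. Yang, X. Duan, and S. Zhu, "A communication-efficient distributed optimization algorithm for problems with coupling constraints," 2025, arXiv:2512.02634.

[12] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," 2026, arXiv:2610.24431.

[13] H. Logemann and E. P. Ryan, "Time-varying and adaptive discrete-time low-gain control of infinite-dimensional linear systems with input nonlinearities," *Math. Control Signals Syst.*, vol. 13, pp. 293–317, 2000.

[14] J. J. Coughlan and H. Logemann, "Absolute stability and integral control for infinite-dimensional discrete-time systems," *Nonlinear Anal.*, vol. 71, pp. 4769–4789, 2009.

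[15] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," 2022, arXiv:2206.07096.

[16] G. Carnevale, N. Mimmo, and G. Notarstefano, "A unifying system theory framework for distributed optimization and games," 2024, arXiv:2401.12623.

[17] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," 2026, arXiv:2607.23601.

[18] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[19] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," 2025, arXiv:2506.18075.

[20] Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Math. Oper. Res.*, vol. 18, no. 4, pp. 846–867, 1993.
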